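\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\title{\bf Pathwise Limits on Sliding Window Debts for Critically Loaded Wireless Networks with Hard Delay Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh, Hou and Kumar judge a policy for serving real-time flows over unreliable channels by the growth of its debts on the scale $\sqrt{2t\log\log t}$ of the law of the iterated logarithm (LIL). This cost concerns the debt accumulated since time zero. We ask how far such a guarantee can be extended to the debt accumulated in a sliding window of $t^{\alpha}$ frames, for a fixed $0<\alpha<1$. We assume independent transmission outcomes and positive throughput requirements that fully load the access point. The number $N$ of clients and the frame length are arbitrary. We determine exactly which finite almost sure window constants can be guaranteed, as a function of the permitted growth exponent of the debts. For the worst client the answer involves two explicit numbers $\lambda\le\rho$. The least window constant is $\lambda$ over all policies, but it is $\max(\lambda,\rho/\sqrt2)$ over policies with finite LIL cost. The maximum weighted debt first policy has window constant $\rho$. So a policy with finite LIL cost can improve on it by a factor of at most $\sqrt2$. We give networks in which this factor is attained, and in which a finite LIL cost forces a window constant nearly $N/\sqrt2$ times the unrestricted optimum. These gaps occur only when two or more constraints of the rate region are tight.
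\end{abstract}

\section{Introduction}\label{sec1}
In the model of Hou, Borkar and Kumar~\cite{hbk}, an access point serves $N$ clients in frames of $\tau$ slots. Every client has one new packet at the start of each frame, and the packet expires when the frame ends. One packet can be attempted per slot. An attempt for client $j$ succeeds with probability $p_j$, independently of the past, and the outcome is known at once. Client $j$ requires $q_j$ deliveries per frame in the long run. Let $\gamma_j$ be the geometric number of attempts that its packet needs. The requirements are feasible exactly when
\begin{align}\label{region}
\sum_{j\in S}\frac{q_j}{p_j}\le f(S):=E\min\Big(\tau,\sum_{j\in S}\gamma_j\Big)\quad\mbox{for every set $S$ of clients.}
\end{align}
The debt $d_j(t)$ is $tq_j$ minus the number of deliveries to client $j$ in the first $t$ frames. The maximum weighted debt first (MWDF) policy serves the clients in each frame in decreasing order of $x_j=d_j/p_j$.

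Singh, Hou and Kumar~\cite{shk} pointed out that long run throughput hides stretches of poor service. For requirements on the boundary of~(\ref{region}) they proposed the cost
\begin{align}\label{U}
U:=\max_j\ \limsup_{t\to\infty}\frac{x_j(t)}{\phi(t)},\qquad \phi(t)=\sqrt{2t\log\log t}.
\end{align}
They bounded it under MWDF for $\tau=1$ and for two clients, and showed that MWDF is optimal for symmetric clients. They later extended the analysis to general frame lengths~\cite{shk2}.

A finite value of $U$ still allows a client to receive nothing for $\sqrt t$ consecutive frames. To measure the recent service, fix $0<\alpha<1$ and define the \emph{window costs}
\begin{align}\label{V}
V_j:=\limsup_{t\to\infty}\ \max_{t-t^{\alpha}\le s\le t}\frac{x_j(t)-x_j(s)}{\psi(t)},\qquad V:=\max_jV_j,\qquad \psi(t)=\sqrt{2(1-\alpha)t^{\alpha}\log t}.
\end{align}
Here $\psi$ is the scale of the largest increments of Brownian motion over such windows~\cite{cr}.

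We determine how small the window costs can be when $0<p_j<1$, $q_j>0$, and (\ref{region}) holds with equality for the set of all clients. Any other constraints may be tight as well. This happens whenever the requirements are the rates obtained by giving one class of clients strict priority over the rest. With the constants $\lambda\le\rho$ of~(\ref{lamrho}) below, the results for the worst client are as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Least $V$ over all policies & $\lambda$\\
Least $V$ over policies with $U<\infty$ & $\max(\lambda,\rho/\sqrt2)$\\
$V$ under MWDF & $\rho$\\
\hline
\end{tabular}
\end{center}
None of these depends on $\alpha$, and the second is attained by a policy that also minimizes $U$. With a single tight constraint the three values coincide. With two, the ratio $\rho/\lambda$ can be arbitrarily close to $N$. More generally, we find all finite vectors of window costs that can be guaranteed when the debts may grow like $t^{\beta}$, $\beta\ge1/2$.

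The factor $\sqrt2$ has a simple explanation. Up to time $T$ there are about $n=T^{1-\alpha}$ disjoint windows. In about $n^{1-c^2}$ of them, a low priority class has bad luck of at least $c$ times the worst size. Helping it costs the high priority class about $T^{\alpha/2}$ packets. That class never recovers the loss, because its own constraint is tight. A debt of order $\sqrt T$ pays for about $\sqrt n$ such interventions, which forces $c^2\ge1/2$.

Short term service has been studied with other criteria. Guo and Hou~\cite{gh} minimize a time average penalty for shortages over a window. They use a Gaussian approximation and assume that only the constraint for the set of all clients is tight. Means and temporal variances of delivery processes are studied further in~\cite{second}. Li, Li and Eryilmaz~\cite{lle} make service more regular while keeping heavy traffic optimality, again with a single bottleneck. Singh and Stolyar~\cite{ss} allow several bottlenecks, and show that long service gaps remain unlikely under MaxWeight in the heavy traffic limit. Liang, Tang and Xu~\cite{ltx} determine worst case finite horizon queue peaks up to constant factors. We know of no earlier result giving the pathwise window constants, or their conflict with the long term growth of the debts.

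Several of our tools are borrowed. The count of unlucky windows is a discrete analogue of the count of fast points of Brownian motion~\cite{ot}. Our policy is of discrete review type~\cite{harrison}, and its transfer rule is a cascade of the traffic clippers of network calculus~\cite{lbt}. The Lyapunov argument for MWDF follows~\cite{es,ss}.

Section~\ref{sec2} defines the constants and Section~\ref{sec3} collects estimates valid for all policies. The lower bound is in Section~\ref{sec4} and the matching policy in Section~\ref{sec5}. Section~\ref{sec6} treats MWDF and gives the examples, and Section~\ref{sec7} concludes.

\section{Problem Formulation}\label{sec2}
Write $[N]=\{1,\ldots,N\}$. For a vector $z$, let $z_S=\sum_{j\in S}z_j$ and let $|z|$ be its Euclidean norm. Put $w_j=q_j/p_j$, and call $S$ \emph{tight} if $w_S=f(S)$. Throughout the paper we assume that
\begin{align*}
0<p_j<1\mbox{ and }q_j>0\mbox{ for all }j,\qquad\mbox{(\ref{region}) holds},\qquad [N]\mbox{ is tight}.
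\end{align*}
In each slot a policy attempts an undelivered packet or idles. It may use the parameters, the whole past, and independent randomization. Let $\mathcal F_t$ be the history through frame $t$. Let $G_j(t)$ be $1/p_j$ if the packet of client $j$ is delivered in frame $t$, and $0$ otherwise. Then $x(0)=0$ and $x(t)-x(t-1)=w-G(t)$. We set $\phi(t)=0$ for $t<3$.

\begin{lemma}\label{chain}
The function $f$ is nondecreasing and submodular. The tight sets form a chain $\emptyset=S_0\subsetneq S_1\subsetneq\cdots\subsetneq S_K=[N]$, and $|S_k|<\tau$ for $k<K$.
\end{lemma}
\begin{proof}
Monotonicity is clear. By concavity,
\begin{align*}
\min(\tau,\gamma_S)+\min(\tau,\gamma_{S'})\ge\min(\tau,\gamma_{S\cup S'})+\min(\tau,\gamma_{S\cap S'}),
\end{align*}
which gives submodularity. A tight set with $|S|\ge\tau$ has $w_S=\tau\ge w_{[N]}$, and so equals $[N]$. Suppose that $S,S'$ are tight and neither contains the other. Then $|S\cap S'|<\tau$. The displayed inequality is strict when $\gamma_j=1$ on $S\cap S'$ and $\gamma_j>\tau$ elsewhere, an event of positive probability. Hence $w_S+w_{S'}>f(S\cup S')+f(S\cap S')\ge w_S+w_{S'}$, which is impossible.
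\end{proof}

We call $B_k=S_k\setminus S_{k-1}$ the $k$-th \emph{class}. Let $R_S=\sum_{j\in S}1/p_j$ and $J_k=(\tau-\gamma_{S_k})^+$. Define
\begin{align}\label{sigma}
\sigma_k^2:=\sum_{j\in S_k}\frac{q_j(1-p_j)}{p_j^2}+2(\tau-R_{S_k})EJ_k-EJ_k^2-(EJ_k)^2 .
\end{align}
Let $C$ be the symmetric $K\times K$ matrix determined by
\begin{align}\label{C}
C_{kl}=(R_{B_k}-w_{B_k})\,w_{B_l}\quad(k<l),\qquad\sum_{i,l\le k}C_{il}=\sigma_k^2\quad(1\le k\le K).
\end{align}
Lemma~\ref{cov} shows that $C$ is positive definite. We can therefore put
\begin{align}\label{lamrho}
\rho_k:=\sqrt{C_{kk}},\qquad\lambda:=\max_k\frac{\sigma_k}{|S_k|},\qquad\rho:=\max_k\frac{\rho_k}{|B_k|}.
\end{align}

We say that the debts have \emph{exponent at most} $\beta$ if, for every $\epsilon>0$, $\max_jx_j(t)\le t^{\beta+\epsilon}$ for all large $t$. If $U<\infty$, this holds with $\beta=1/2$. Fix $\beta\in[\frac12,1-\frac\alpha2]$ and let
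\begin{align}\label{theta}
\theta:=\frac{1-\beta-\alpha/2}{1-\alpha},\qquad
\mathcal V(\beta):=\big\{v\in[0,\infty)^N:\ v_{S_k}\ge\sigma_k\mbox{ and }v_{B_k}\ge\sqrt\theta\,\rho_k\mbox{ for }1\le k\le K\big\}.
\end{align}
As $\beta$ increases, $\theta$ falls from $1/2$ to $0$. We will show that $\mathcal V(\beta)$ is the set of finite bounds on $(V_1,\ldots,V_N)$ that can be guaranteed with exponent at most $\beta$. A larger $\beta$ brings nothing more, since the constraints $v_{S_k}\ge\sigma_k$ will be proved without any growth condition.

\section{Preliminary Results}\label{sec3}
In almost sure statements, the bounds implied by $O(\cdot)$ and $o(\cdot)$ may depend on the sample path. Let
\begin{align*}
\mu(t)=w-E[G(t)\mid\mathcal F_{t-1}],\qquad A(t)=\sum_{r\le t}\mu(r),\qquad M(t)=x(t)-A(t).
\end{align*}
We call $\mu(t)$ the \emph{drift}. The process $M$ is a martingale with bounded increments. With $L_k=A_{S_k}$ and $L_0=0$,
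\begin{align}\label{decomp}
x_{S_k}=M_{S_k}+L_k,\qquad x_{B_k}=M_{B_k}+L_k-L_{k-1}.
\end{align}
A \emph{priority list} is an ordered subset of the clients. Under it, each listed packet is attempted in turn until it is delivered or the frame ends. Let $P=\{z\ge0:z_S\le f(S)\mbox{ for all }S\}$.

\begin{lemma}\label{drift}
Under any policy each $L_k$ is nondecreasing. It does not increase in a frame that uses a priority list beginning with the clients of $S_k$. Moreover, there is a $\delta>0$ with the following property. If $|\mu|\le\delta$ and $\mu_{S_k}\ge0$ for all $k$, then $w-\mu\in P$, and a suitable random priority list has drift $\mu$.
\end{lemma}
\begin{proof}
Consider one frame and condition on the past. Let $n_j\le\gamma_j$ be the number of attempts made for client $j$. Each attempt adds to $n_j-G_j$ a term of conditional mean $0$ and variance $(1-p_j)/p_j$, and each slot holds at most one attempt. Hence
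\begin{align}\label{wald}
En_j=EG_j=w_j-\mu_j,\qquad E(n_S-G_S)^2=\sum_{j\in S}(w_j-\mu_j)\frac{1-p_j}{p_j}.
\end{align}
For a tight set $S$ this gives
\begin{align}\label{waste}
\mu_S=E[\min(\tau,\gamma_S)-n_S].
\end{align}
The variable in brackets is a nonnegative integer, and it vanishes if $S$ is served first. This proves the first two claims.

The constraints $z_j\ge0$ and those of the sets that are not tight are strict at $w$. So $w-\mu\in P$ if $\delta$ is small. By Edmonds' theorem~\cite{edmonds}, each vertex of $P$ comes from a list $(j_1,\ldots,j_n)$, with $z_{j_i}=f(\{j_1,\ldots,j_i\})-f(\{j_1,\ldots,j_{i-1}\})$ and $z_j=0$ off the list. By~(\ref{wald}), that vertex equals $EG$ under the list. Mixing the lists realizes every point of $P$.
\end{proof}

Let $C(t)$ be the covariance matrix of $(G_{B_1}(t),\ldots,G_{B_K}(t))$ given $\mathcal F_{t-1}$. The next lemma shows that a policy cannot change the accumulated covariance without changing the throughputs.

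\begin{lemma}\label{cov}
The matrix $C$ is positive definite and has nonnegative entries. Under any policy, for all $s<t$,
\begin{align}\label{covsum}
\sum_{r=s+1}^tC(r)=(t-s)\,C+O(|A(t)-A(s)|),
\end{align}
with a constant that depends only on $\tau,p,q$.
\end{lemma}
\begin{proof}
Consider one frame, condition on the past, and put $\ell=\sum_k\mu_{S_k}$. Call the frame \emph{efficient} if $n_{S_k}=\tau-J_k$ for all $k$. By~(\ref{waste}) this fails with probability at most $\ell$. In an efficient frame, $J_k>0$ implies $n_{S_k}=\gamma_{S_k}$, so that all of $S_k$ is delivered and $G_{S_k}=R_{S_k}$. Also, a delivery outside $S_k$ implies $J_k>0$. Therefore an efficient frame satisfies
\begin{align*}
(\tau-G_{S_k})^2=(n_{S_k}-G_{S_k})^2+2(\tau-R_{S_k})J_k-J_k^2,\qquad G_{S_k}G_{B_l}=R_{S_k}G_{B_l}\quad(l>k).
\end{align*}
All these variables are bounded. Moreover $E(\tau-G_{S_k})=EJ_k+O(\ell)$ and $EG_{B_l}=w_{B_l}+O(\ell)$. Taking expectations and using~(\ref{wald}),
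\begin{align*}
\mathrm{Var}\,G_{S_k}=\sigma_k^2-\sum_{j\in S_k}\mu_j\frac{1-p_j}{p_j}+O(\ell),\qquad
\mathrm{Cov}(G_{S_k},G_{B_l})=(R_{S_k}-w_{S_k})w_{B_l}+O(\ell)\quad(l>k).
\end{align*}
These quantities determine $C(t)$ linearly. Comparing with~(\ref{C}), we see that $C(t)-C$ is a fixed linear function of $\mu$, plus $O(\ell)$. Since $\ell$ is itself linear in $\mu$, summing over frames gives~(\ref{covsum}).

Under a rule with zero drift, the frame is almost surely efficient and the covariance is exactly $C$. Let $0\le l<K$. With positive probability $\gamma_j=1$ on $S_l$ and $\gamma_j>\tau$ elsewhere, and then the vector of class totals is $(R_{B_1},\ldots,R_{B_l},0,\ldots,0)$. Also $G_{B_K}>0$ with positive probability. The distribution thus charges $K+1$ affinely independent points, so $C$ is positive definite. The entries off the diagonal are nonnegative because $w_j\le E\gamma_j=1/p_j$.
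\end{proof}

We use three known results. For a martingale $Y$, we refer to its predictable quadratic variation $\langle Y\rangle$ as its \emph{variance}. Let $Y(0)=0$ and let the increments be bounded by $D$. Freedman's inequality~\cite{freedman} states that
\begin{align}\label{freedman}
\Pr\big(Y(t)\ge y\mbox{ and }\langle Y\rangle(t)\le b\mbox{ for some }t\big)\le\exp\Big(-\frac{y^2}{2(b+Dy)}\Big)\qquad(y,b>0).
\end{align}
The martingale LIL~\cite{stout,freedman} states that $\limsup_t Y(t)/\phi(\langle Y\rangle(t))=1$ a.s.\ on $\{\langle Y\rangle(\infty)=\infty\}$. Hajek's lemma~\cite{hajek} concerns an adapted process $Z$ with $Z(0)=0$ and bounded increments. If its conditional drift is at most a negative constant whenever $Z$ exceeds a fixed level, then $\sup_tEe^{cZ(t)}<\infty$ for some $c>0$.

By~(\ref{freedman}), a union bound over $s$, and the Borel--Cantelli lemma, almost surely
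\begin{align}\label{crude}
|M(t)-M(s)|=O\big(\sqrt{(t-s)\log t}\big)\quad\mbox{uniformly in }0\le s<t.
\end{align}
Since $A_{[N]}$ is nondecreasing, an upper bound on all coordinates of an increment of $A$ also bounds its norm. Hence, for $y\ge0$,
\begin{align}\label{twosided}
\max_j\,[x_j(t)-x_j(s)]\le y\quad\Longrightarrow\quad|A(t)-A(s)|+|x(t)-x(s)|=O\big(y+|M(t)-M(s)|\big).
\end{align}

Next we cut time into pieces slightly shorter than a window. Let
\begin{align*}
t_0=3,\qquad t_m=t_{m-1}+\big\lceil t_{m-1}^{\alpha}/\sqrt{\log t_{m-1}}\,\big\rceil,\qquad\varepsilon_m=(\log t_m)^{-1/4}.
\end{align*}
\emph{Cell} $m$ consists of the frames in $(t_{m-1},t_m]$. Its length is $(1+o(1))\varepsilon_m^2t_m^\alpha$, and $[T,2T]$ meets $O(T^{1-\alpha}\sqrt{\log T})$ cells. By~(\ref{crude}), the oscillation of $M$ in cell $m$ is a.s.\ $o(\psi(t_m))$.

Put $\xi_k(m)=M_{B_k}(t_m)-M_{B_k}(t_{m-1})$. A \emph{cell sum at $m$} is a sum $\sum_{k,n}a_{k,n}\xi_k(n)$ with fixed coefficients $a_{k,n}\in\{0,1,1/|B_k|\}$, where $n$ runs over the cells with $t_m-2Kt_m^\alpha\le t_n\le t_m$. It is the final value of a martingale with bounded increments, and by its variance we mean the final variance of that martingale.

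\begin{lemma}\label{cellsum}
Under any policy, uniformly for $z,\omega$ in a compact subset of $(0,\infty)$,
\begin{align*}
\Pr\big(\mbox{some cell sum at $m$ is at least $z\psi(t_m)$ and has variance at most $\omega^2t_m^\alpha$}\big)\le t_m^{-(1-\alpha)z^2/\omega^2}e^{O(\sqrt{\log t_m})}.
\end{align*}
Consequently, almost surely, cell sums at $m$ of variance at most $(\omega^2+o(1))t_m^\alpha$ are at most $(\omega+o(1))\psi(t_m)$.
\end{lemma}
\begin{proof}
Only $O(\sqrt{\log t_m})$ cells are involved, so there are $e^{O(\sqrt{\log t_m})}$ cell sums at $m$. Apply~(\ref{freedman}) to each. The resulting bound is summable in $m$ when $z>\omega$. The last claim follows from the Borel--Cantelli lemma, applied to all rational $z>\omega$.
\end{proof}

\section{Lower Bound for General Policies}\label{sec4}
We first show that unlucky windows recur frequently under every policy with finite window cost.

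\begin{lemma}\label{unlucky}
Let $a\in\mathbb R^K$ be nonzero, $Y=\sum_ka_kM_{B_k}$ and $\omega=\sqrt{a^{\top}Ca}$. Let $0<\vartheta<\vartheta'<1$ and $\eta=\alpha+(1-\alpha)\vartheta'$. Under any policy the following holds a.s.\ on $\{V<\infty\}$. For every large integer $T$ there are $T\le s<t\le T+T^{\eta}$ with
\begin{align*}
t-s\le T^\alpha\quad\mbox{and}\quad Y(t)-Y(s)\ge\sqrt\vartheta\,\omega\,\psi(T).
\end{align*}
In particular, for large $T$, $[T,2T]$ contains at least $T^{1-\eta}/3$ disjoint intervals $(s,t]$ with $t-s\le t^\alpha$ and $Y(t)-Y(s)\ge(\sqrt\vartheta\,\omega-o(1))\psi(t)$.
\end{lemma}
\begin{proof}
Choose $0<\epsilon<1$ such that $\vartheta'':=\vartheta(1+\epsilon)(1+3\epsilon)/(1-\epsilon)<\vartheta'$. Put
\begin{align*}
h=\lfloor T^\alpha\rfloor,\qquad y=\sqrt\vartheta\,\omega\,\psi(T),\qquad b=(1-\epsilon)\omega^2h.
\end{align*}
Call $(s,s+h]$ \emph{marked} if $Y(t)-Y(s)\ge y$ for some $t$ in it, or if $\langle Y\rangle(s+h)-\langle Y\rangle(s)<b$. We claim that, uniformly in $s$ and in the past,
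\begin{align}\label{marked}
\Pr\big((s,s+h]\mbox{ is marked}\mid\mathcal F_s\big)\ge T^{-(1-\alpha)\vartheta''-o(1)}.
\end{align}

Condition on $\mathcal F_s$. Let $X_1,\ldots,X_h$ be the increments of $Y$ in the interval, and continue the sequence with independent fair signs. Let $\chi_i$ be the conditional variance of $X_i$. Let $\nu$ be the first index with $\sum_{i\le\nu}\chi_i\ge b$, and put $W=\sum_{i\le\nu}X_i$. Then $\nu$ is a bounded stopping time and $\sum_{i\le\nu}\chi_i=b+O(1)$. If $W\ge y$ the interval is marked: by the first condition if $\nu\le h$, and by the second if $\nu>h$.

Let $\zeta=(1+\epsilon)y/b$, which tends to $0$. Tilt the conditional law of each step up to $\nu$ by $e^{\zeta X_i}$. The steps are bounded and centered, so the conditional log moment generating function is $\frac12\zeta^2\chi_i(1+O(\zeta))$. The tilted measure $\widetilde\Pr$ therefore has density $\exp(\zeta W-\frac12\zeta^2b(1+o(1)))$.

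Under $\widetilde\Pr$, the step $X_i$ has conditional mean $\zeta\chi_i(1+O(\zeta))$ and conditional variance at most $2\chi_i$. So $W$ equals $(1+\epsilon+o(1))y$ plus a centered term with second moment $O(b)=o(y^2)$. Chebyshev's inequality gives $\widetilde\Pr(y\le W\le(1+2\epsilon)y)\ge1/2$ for large $T$. Hence
\begin{align*}
\Pr(W\ge y)\ge\tfrac12\exp\Big(-\zeta(1+2\epsilon)y+\tfrac12\zeta^2b(1-o(1))\Big)
=\tfrac12\exp\Big(-\frac{y^2}{2b}\big[(1+\epsilon)(1+3\epsilon)+o(1)\big]\Big),
\end{align*}
which is~(\ref{marked}).

The interval $[T,T+T^\eta]$ contains $\lfloor T^{(1-\alpha)\vartheta'}\rfloor$ consecutive intervals of length $h$. By~(\ref{marked}), the probability that none is marked is at most $\exp(-T^c)$ for some $c>0$ and all large $T$. So, almost surely, one of them is marked for every large $T$.

On $\{V<\infty\}$, (\ref{covsum}), (\ref{crude}) and (\ref{twosided}) show that $\langle Y\rangle$ grows by $\omega^2h+O(\psi(T))>b$ on each of these intervals. The marked interval thus satisfies the first condition. For the last assertion, apply the result at starting points in $[T,2T]$ spaced $\lceil(2T)^\eta\rceil$ apart, and use $\eta<1$.
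\end{proof}

\begin{theorem}\label{lower}
Under any policy the following hold a.s.\ on $\{V<\infty\}$, where $V_S=\sum_{j\in S}V_j$.
\begin{enumerate}
\item $V_{S_k}\ge\sigma_k$ for every $k$.
\item If $V_{B_k}<\sqrt\theta\,\rho_k$, then $k\ge2$, and there is a $\beta'>\beta$ such that $x_{S_{k-1}}(t)\ge t^{\beta'}$ for all large $t$.
\end{enumerate}
In particular, $(V_1,\ldots,V_N)\in\mathcal V(\beta)$ a.s.\ on the event that $V<\infty$ and the debts have exponent at most $\beta$.
\end{theorem}
\begin{proof}
We use Lemma~\ref{unlucky} for all rational $\vartheta<\vartheta'$ at once. By~(\ref{decomp}), every increment of $x_{S_k}$ is at least the corresponding increment of $M_{S_k}$. Taking $Y=M_{S_k}$ gives $V_{S_k}\ge\sqrt\vartheta\,\sigma_k$ for all rational $\vartheta\in(0,1)$. This proves the first claim.

Suppose that $V_{B_k}<\sqrt\theta\,\rho_k$. Since $\rho_1=\sigma_1$, we have $k\ge2$. Choose rationals $0<\vartheta<\vartheta'<\theta$ with $V_{B_k}<\sqrt\vartheta\,\rho_k$, and take $Y=M_{B_k}$. On each of the intervals $(s,t]$ supplied by Lemma~\ref{unlucky}, (\ref{decomp}) gives
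\begin{align*}
L_{k-1}(t)-L_{k-1}(s)\ge\big[M_{B_k}(t)-M_{B_k}(s)\big]-\big[x_{B_k}(t)-x_{B_k}(s)\big]\ge\big(\sqrt\vartheta\,\rho_k-V_{B_k}-o(1)\big)\psi(t).
\end{align*}
These increments add up, because $L_{k-1}$ never decreases. So $L_{k-1}(2T)\ge T^{1-\eta+\alpha/2}$ for all large $T$, where
\begin{align*}
1-\eta+\frac\alpha2=(1-\alpha)(1-\vartheta')+\frac\alpha2>(1-\alpha)(1-\theta)+\frac\alpha2=\beta\ge\frac12.
\end{align*}
Finally, $x_{S_{k-1}}(t)=L_{k-1}(t)+O(\sqrt{t\log t})$ by~(\ref{crude}).
\end{proof}

\section{A Policy Attaining the Lower Bound}\label{sec5}
Fix $v\in\mathcal V(\beta)$. For $j\in B_k$ let $\pi_j=v_j/v_{B_k}$, or $\pi_j=1/|B_k|$ if $v_{B_k}=0$.

In frame $t$ the policy requests a drift, which is the sum of a fast part and a slow part. The fast part controls the windows, and the slow part controls $U$. Each has a nonnegative sum over every $S_k$. If the request has norm at most $\delta/\log(t+2)$, the policy realizes it by Lemma~\ref{drift}. Otherwise it uses drift $0$. The policy knows the drifts it has used, so it observes $M$. By Lemma~\ref{cov} we always have
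\begin{align}\label{covpolicy}
C(t)=C+O(1/\log(t+2)),
\end{align}
with a deterministic constant. Each part is zero in the initial frames not covered by its definition.

\subsection{The Fast Part}
A run of cells $[n,m]$ is \emph{short} if $t_n\ge t_m-t_m^\alpha$. For a sequence $z$ and a set $E$ of cells, write $z(E)=\sum_{n\in E}z(n)$. Give class $k$ the allowance
\begin{align*}
b_k(m)=(v_{B_k}+\varepsilon_m)\psi(t_m),
\end{align*}
which increases with $m$.

At the end of cell $m$, each class $k\ge2$ passes an amount $e_{k-1}(m)$ of debt to class $k-1$. Set $e_0=e_K=0$. Class $k$ retains
\begin{align*}
y_k(m)=\xi_k(m)+e_k(m)-e_{k-1}(m).
\end{align*}
For $k=K,\ldots,2$ in turn, $e_{k-1}(m)$ is the least nonnegative number for which
\begin{align}\label{clip}
y_k([n,m])\le b_k(m)\quad\mbox{for every short run }[n,m].
\end{align}
For $j\in B_k$ put
\begin{align*}
u_j(m)=\pi_jy_k(m)-[M_j(t_m)-M_j(t_{m-1})].
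\end{align*}
The fast part equals $u(m)/(t_{m+1}-t_m)$ in every frame of cell $m+1$. Note that $u_{S_k}(m)=e_k(m)\ge0$.

If $[n,m]$ is short and $n<m$, then $[n,m-1]$ is short. So (\ref{clip}) holds as soon as $y_k(m)\le0$, and
\begin{align}\label{ebound}
e_{k-1}(m)\le\big(\xi_k(m)+e_k(m)\big)^+.
\end{align}
It follows that $e_k(m)$ and $|u(m)|$ are a.s.\ $o(\psi(t_m))$.

Debt passed on during one window may be caused by noise in earlier windows and in several classes. The next lemma shows that one window's worth of noise from each class accounts for all of it.

\begin{lemma}\label{cascade}
Let $m$ exceed a deterministic constant, let $I$ be a short run ending at $m$, and let $2\le k\le K$. If $e_{k-1}(I)>0$, there are $l\ge k$ and sets of cells $E_k,\ldots,E_l$ such that
\begin{align*}
e_{k-1}(I)\le\sum_{i=k}^l\Big[\xi_i(E_i)-\big(v_{B_i}+\tfrac12\varepsilon_m\big)\psi(t_m)\Big].
\end{align*}
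Each $E_i$ covers at most $(1+O(\varepsilon_m^2))t_m^\alpha$ frames, and its cells end in $[t_m-Kt_m^\alpha,t_m]$.
\end{lemma}
\begin{proof}
Write $I=[n,m]$ and $z=\xi_k+e_k$. Let $m'$ be the last cell of $I$ with $e_{k-1}(m')>0$. By minimality, (\ref{clip}) is an equality for some short run $[n',m']$. That is,
\begin{align*}
e_{k-1}([n',m'])=z([n',m'])-b_k(m').
\end{align*}
If $n'\le n$, put $E_k=I'=[n',m']$. If $n'>n$, put $I'=I$, and let $E_k$ consist of $[n',m']$ together with the cells of $[n,n'-1]$ at which $z$ is positive. In both cases, using~(\ref{ebound}) in the second,
\begin{align*}
e_{k-1}(I)\le z(E_k)-b_k(m')\le\xi_k(E_k)-b_k(m')+e_k(I').
\end{align*}
Here $I'$ is a short run that contains $E_k$ and ends in $I$. If $e_k(I')=0$ we stop. Otherwise we repeat the argument with $k+1$ and $I'$.

Since $e_K=0$, there are at most $K-1$ steps. Each goes back by at most $t_m^\alpha$, so all cells that occur end in $[t_m-Kt_m^\alpha,t_m]$. At such cells the allowance of class $i$ is $(1-O(t_m^{\alpha-1}))b_i(m)$, which is at least $(v_{B_i}+\varepsilon_m/2)\psi(t_m)$ for large $m$. Each of the short runs covers at most $t_m^\alpha$ frames plus one cell.
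\end{proof}

\begin{lemma}\label{fast}
Almost surely, $y_k(I)\le(v_{B_k}+o(1))\psi(t_m)$ for every $k$, uniformly over short runs $I$ ending at $m$. Moreover, $\sum_{n\le m}e_k(n)$ is a.s.\ $o(t_m^\beta)$ if $\theta>0$, and $O(t_m^\beta\log t_m)$ if $\theta=0$.
\end{lemma}
\begin{proof}
Let $1\le k\le l$. For any fixed sets $E_k,\ldots,E_l$ of the size and location stated in Lemma~\ref{cascade}, $\sum_i\xi_i(E_i)$ is a cell sum at $m$. The entry $C_{ii'}(t)$ contributes to its variance only in frames covered by both $E_i$ and $E_{i'}$. By~(\ref{covpolicy}), and because $C$ has nonnegative entries, the variance is at most
\begin{align}\label{varbound}
(1+O(\varepsilon_m^2))\,t_m^\alpha\sum_{i,i'=k}^lC_{ii'}.
\end{align}
Lemma~\ref{cellsum} covers all such choices of sets at once.

For $k\ge2$ the first claim is~(\ref{clip}). For $k=1$ we have $y_1(I)=\xi_1(I)+e_1(I)$. Put $E_1=I$. By Lemma~\ref{cascade} there is an $l\ge1$ with
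\begin{align*}
y_1(I)\le\sum_{i=1}^l\xi_i(E_i)-(v_{S_l}-v_{B_1})\psi(t_m),
\end{align*}
where we take $l=1$ if $e_1(I)=0$. The double sum in~(\ref{varbound}) now equals $\sigma_l^2$. By Lemma~\ref{cellsum}, the cell sum is at most $(\sigma_l+o(1))\psi(t_m)$. Since $\sigma_l\le v_{S_l}$, the first claim follows.

Now let $\theta>0$, and suppose that $e_{k-1}(m)>0$. Apply Lemma~\ref{cascade} with $I=\{m\}$, and put $\omega=\rho_k+\cdots+\rho_l$. Since $v_{B_i}\ge\sqrt\theta\,\rho_i$, some cell sum is at least $(\sqrt\theta\,\omega+\varepsilon_m/2)\psi(t_m)$. By~(\ref{varbound}) and $C_{ii'}\le\rho_i\rho_{i'}$, its variance is at most $(1+O(\varepsilon_m^2))\omega^2t_m^\alpha$. Use Lemma~\ref{cellsum} and sum over $l$. As $\varepsilon_m\log t_m=(\log t_m)^{3/4}$ dominates $\sqrt{\log t_m}$, there is a $c>0$ such that, for large $m$,
\begin{align*}
\Pr(e_{k-1}(m)>0)\le t_m^{-(1-\alpha)\theta}\exp\big(-c(\log t_m)^{3/4}\big).
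\end{align*}
Apply Markov's inequality and the Borel--Cantelli lemma along $T=2^i$. Almost surely, for all large such $T$, at most $T^{(1-\alpha)(1-\theta)}/\log T$ cells ending in $[T,2T]$ have $e_{k-1}>0$. Each contributes $o(\psi(T))$, so together they contribute $o(T^\beta)$. Summing over $i$ proves the claim. If $\theta=0$, we count all $O(T^{1-\alpha}\sqrt{\log T})$ cells instead.
\end{proof}

\subsection{The Slow Part}
Set $\Lambda_0=\Lambda_K=0$, and for $k=K,\ldots,2$ let
\begin{align*}
\Lambda_{k-1}(t)=\max_{0\le s\le t}\big[M_{B_k}(s)+\Lambda_k(s)-\lambda|B_k|\phi(s)\big].
\end{align*}
For $j\in B_k$ define
\begin{align*}
x_j^*=\frac{M_{B_k}+\Lambda_k-\Lambda_{k-1}}{|B_k|},\qquad H_j=x_j^*-\pi_jM_{B_k}.
\end{align*}
Then $H_{S_k}=\Lambda_k$ is nondecreasing. Choose an integer $\kappa\ge2$ with $\alpha':=1-1/\kappa>\alpha$, and let $T_i=i^\kappa$. For $i\ge1$, the slow part equals $(H(T_i)-H(T_{i-1}))/(T_{i+1}-T_i)$ in every frame of $(T_i,T_{i+1}]$. Let $\widetilde H(t)$ be its sum over the first $t$ frames.

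\begin{lemma}\label{slow}
Almost surely, the slow part in frame $t$ is $O(t^{-\alpha'/2}\sqrt{\log t})$, $\widetilde H(t)=H(t)+o(\sqrt t)$, and $x_j^*(t)\le(\lambda+o(1))\phi(t)$ for all $j$.
\end{lemma}
\begin{proof}
Since $\phi$ is nondecreasing, the increase of $\Lambda_{k-1}$ on an interval is at most the oscillation of $M_{B_k}$ plus the increase of $\Lambda_k$ there. So $H$ also satisfies~(\ref{crude}). The first two claims follow, because $T_{i+1}-T_i$ is of order $T_i^{\alpha'}$.

For $j\notin B_1$, the definition of $\Lambda$ gives $x_j^*\le\lambda\phi$. For $j\in B_1$, unrolling the recursion gives
\begin{align*}
|B_1|\big(x_j^*(t)-\lambda\phi(t)\big)=\max_{t=s_1\ge s_2\ge\cdots\ge s_K\ge0}\ \sum_k\big[M_{B_k}(s_k)-\lambda|B_k|\phi(s_k)\big].
\end{align*}
We must bound this by $o(\phi(t))$. Fix $T\ge s_1\ge\cdots\ge s_K\ge s_{K+1}=0$. By~(\ref{covpolicy}), the variance of $\sum_kM_{B_k}(s_k)$ is, up to $o(T)$,
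\begin{align*}
\sum_l\sigma_l^2(s_l-s_{l+1})\le\lambda^2\Big\|\sum_k|B_k|\mathbf 1_{(0,s_k]}\Big\|_{L^2}^2\le\Sigma^2,\qquad\Sigma:=\lambda\sum_k|B_k|\sqrt{s_k}.
\end{align*}
Fix a power of two $n$, let $T=2^i$, and let the $s_k$ be multiples of $T/n$. Since $\Sigma=O(\sqrt T)$, (\ref{freedman}) gives a $c>0$ such that, for large $T$,
\begin{align*}
\Pr\Big(\sum_kM_{B_k}(s_k)\ge\big(\Sigma+\sqrt{T/n}\big)\sqrt{2\log\log T}\Big)\le(\log T)^{-1-c}.
\end{align*}
Also by~(\ref{freedman}), the oscillation of $M$ between two consecutive multiples of $T/n$ exceeds $c_0\phi(T)/\sqrt n$ with probability at most $(\log T)^{-2}$ for large $T$. Here $c_0$ does not depend on $n$. Both bounds are summable in $i$, and the number of choices for each $i$ is bounded.

Round arbitrary $s_k$ down to multiples of $T/n$. Almost surely, for all large $T=2^i$ and all $T\ge s_1\ge\cdots\ge s_K\ge0$, we get
\begin{align*}
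\sum_kM_{B_k}(s_k)\le\lambda\sum_k|B_k|\sqrt{2s_k\log\log T}+c_1\phi(T)/\sqrt n,
\end{align*}
with $c_1$ independent of $n$. Uniformly in $s\le T$ we have $\sqrt{2s\log\log T}\le\phi(s)+o(\phi(T))$. Take $T/2<t\le T$, and then let $n\to\infty$.
\end{proof}

\begin{theorem}\label{upper}
For every $v\in\mathcal V(\beta)$, under the policy above, almost surely $V_j\le v_j$ for all $j$ and the debts have exponent at most $\beta$. If $\beta=1/2$, then also $U\le\lambda$ a.s.
\end{theorem}
\begin{proof}
Almost surely both parts of the request decay like a power of $t$, so only finitely many requests are refused. Hence, for $j\in B_k$ and $t_m\le t<t_{m+1}$,
\begin{align}\label{track}
x_j(t)=\pi_j\,y_k([1,m])+\widetilde H_j(t)+o(\psi(t)).
\end{align}
Let $t-t^\alpha\le s\le t$ and $t_{n-1}\le s<t_n$. Then $t_n>t-t^\alpha\ge t_m-t_m^\alpha$, so the run $[n,m]$ is short or empty. By Lemma~\ref{slow},
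\begin{align*}
|\widetilde H(t)-\widetilde H(s)|=O(t^{\alpha-\alpha'/2}\sqrt{\log t})=o(\psi(t)).
\end{align*}
So (\ref{track}) and Lemma~\ref{fast} give $x_j(t)-x_j(s)\le(\pi_jv_{B_k}+o(1))\psi(t)$. That is, $V_j\le v_j$.

Substituting the definitions of $y_k$ and $H$ in~(\ref{track}) yields
\begin{align*}
x_j(t)=x_j^*(t)+\pi_j\sum_{n\le m}\big(e_k(n)-e_{k-1}(n)\big)+o(\sqrt t).
\end{align*}
The remaining claims follow from Lemmas~\ref{fast} and~\ref{slow}.
\end{proof}

\section{Window Cost of the MWDF Policy}\label{sec6}
In this section all $N$ clients are listed in frame $t+1$ in decreasing order of $x_j(t)$, with ties broken arbitrarily. Thus $L_K=0$. Let $\bar x_k=x_{B_k}/|B_k|$ be the average weighted debt of class $k$.

\begin{lemma}\label{collapse}
Under MWDF, almost surely,
\begin{align*}
x_j(t)=\bar x_k(t)+O(\log t)\ \ (j\in B_k),\qquad\bar x_k(t)\ge\bar x_{k+1}(t)-O(\log t)\ \ (k<K),\qquad L_k(t)=O(\sqrt t\log t).
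\end{align*}
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the cone of vectors $\sum_kc_k\mathbf 1_{S_k}$ with $c_k\ge0$ for $k<K$ and $c_K\in\mathbb R$. Write $x=x(t)=x^{\parallel}+x^{\perp}$, where $x^\parallel$ is the projection on $\mathcal K$, and put $Z(t)=|x^\perp|$. Then $x^\parallel\cdot x^\perp=0$, $x^\perp_{S_k}\le0$ and $x^\perp_{[N]}=0$.

By the greedy algorithm~\cite{edmonds}, the mean of $G$ under MWDF maximizes $x\cdot z$ over those $z\in P$ with $z_{[N]}=f([N])$. This set contains $w$. By Lemma~\ref{drift} it also contains $w+\delta x^\perp/Z(t)$ if $Z(t)>0$. So the drift $\mu=\mu(t+1)$ satisfies $x\cdot\mu\le-\delta Z(t)$. As $x^\parallel\cdot\mu\ge0$, we get $x^\perp\cdot\mu\le-\delta Z(t)$.

Let $\Delta=x(t+1)-x(t)$, and let $D$ be a constant with $|\Delta|\le D$. When $Z(t)>0$,
\begin{align*}
Z(t+1)\le|x^\perp+\Delta|\le Z(t)+\frac{x^\perp\cdot\Delta}{Z(t)}+\frac{D^2}{2Z(t)}.
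\end{align*}
Thus $Z$ has conditional drift at most $-\delta/2$ above the level $D^2/\delta$, and its increments are bounded by $D$. Hajek's lemma and the Borel--Cantelli lemma give $Z(t)=O(\log t)$. This proves the first two claims.

For the third we use a supermartingale argument that also appears in~\cite{ltx}. Since $x\cdot\mu\le0$, the process $|x(t)|^2+D^2(T-t)$ is a nonnegative supermartingale on $[0,T]$. Hence $\Pr(\max_{t\le T}|x(t)|\ge\sqrt T\log T)\le D^2/\log^2T$. This is summable along $T=2^i$, so $|x(t)|=O(\sqrt t\log t)$. Now use~(\ref{decomp}) and~(\ref{crude}).
\end{proof}

\begin{theorem}\label{mwdf}
For every $0<\alpha<1$, the MWDF policy has $V=\rho$ a.s.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $\widehat M$ interpolate $M$ linearly between the times $t_m$, and put $z_k=(\widehat M_{B_k}+L_k-L_{k-1})/|B_k|$. Then $z_k(t)=\bar x_k(t)+o(\psi(t))$. Fix $\epsilon>0$, a large $t$, and $s\in[t-t^\alpha,t]$. For $s\le r\le t$ let
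\begin{align*}
\Phi(r)=\max_k\big[z_k(r)-z_k(s)+k\epsilon\psi(t)\big].
\end{align*}
Suppose that $k$ attains the maximum at a time $r>s$. If $k<K$, then by Lemma~\ref{collapse},
\begin{align*}
z_k(r)-z_{k+1}(r)\ge z_k(s)-z_{k+1}(s)+\epsilon\psi(t)\ge(\epsilon-o(1))\psi(t).
\end{align*}
By the same lemma, at time $r-1$ every client in $S_k$ has a larger weighted debt than every client outside it. So $L_k$ does not increase in frame $r$. The same is true if $k=K$. Therefore
\begin{align*}
\Phi(r)-\Phi(r-1)\le z_k(r)-z_k(r-1)\le\big(\widehat M_{B_k}(r)-\widehat M_{B_k}(r-1)\big)/|B_k|.
\end{align*}
Summing over $r$, we obtain for every $j$
\begin{align}\label{mwdfup}
x_j(t)-x_j(s)\le(K\epsilon+o(1))\psi(t)+\sum_n\max_k\frac{\xi_k(n)^+}{|B_k|},
\end{align}
where $n$ runs over the cells that meet $(s,t]$.

There are $O(\sqrt{\log t})$ such cells, so the right side is $O(\psi(t)\sqrt{\log t})$. Apply this rough bound to single cells, and use (\ref{twosided}) and~(\ref{covsum}). It follows that the sum of $C(r)$ over cell $n$ is $(t_n-t_{n-1})(C+o(1))$.

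The last term of~(\ref{mwdfup}) is a maximum of cell sums that select at most one class in each of these cells, with coefficient $1/|B_k|$. The cells cover at most $(1+o(1))t^\alpha$ frames. Each such sum therefore has variance at most $(\rho^2+o(1))t^\alpha$. Lemma~\ref{cellsum} gives $V\le\rho+K\epsilon$, and $\epsilon$ was arbitrary.

\emph{Lower bound.} It suffices to show that $V_{B_k}\ge\rho_k$ for all $k$. For $k=1$ this is Theorem~\ref{lower}, so let $k\ge2$. Fix $0<\vartheta<\vartheta'<1$, put $\eta=\alpha+(1-\alpha)\vartheta'$, and choose $\eta'\in(\eta,1)$. MWDF does not depend on $\alpha$. So the upper bound holds with $\eta$ or $\eta'$ in place of $\alpha$, and Lemma~\ref{unlucky} applies with these exponents too.

We first find times at which the gap $g=\bar x_{k-1}-\bar x_k$ is large. Apply Lemma~\ref{unlucky} to the martingale part of $g$, with exponent $\eta'$ and parameters $1/4<1/3$. For large $T$ it gives at least $T^{2(1-\eta')/3}/3$ disjoint intervals in $[T,2T]$, on each of which that martingale rises by at least $3T^{\eta'/2}$.

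The rest of $g$ is a linear combination of the $L_i$, so its total variation on $[0,2T]$ is $O(\sqrt T\log T)$. Since $2(1-\eta')/3+\eta'/2>1/2$, the gap rises by at least $2T^{\eta'/2}$ on one of these intervals. As $g\ge-O(\log T)$, there is a $T'\in[T,2T]$ with $g(T')\ge T^{\eta'/2}$.

By the upper bound with exponent $\eta$ and~(\ref{twosided}), $x$ changes by only $O(T^{\eta/2}\sqrt{\log T})$ on $[T',T'+(T')^\eta]$. By Lemma~\ref{collapse}, $S_{k-1}$ is served first throughout this interval, so $L_{k-1}$ is constant on it. Lemma~\ref{unlucky}, now with exponent $\alpha$, supplies a window $(s,t]$ inside the interval with
\begin{align*}
x_{B_k}(t)-x_{B_k}(s)\ge M_{B_k}(t)-M_{B_k}(s)\ge\sqrt\vartheta\,\rho_k\,\psi(T').
\end{align*}
This happens for arbitrarily large $T'$, so $V_{B_k}\ge\sqrt\vartheta\,\rho_k$. Let $\vartheta\uparrow1$.
\end{proof}

\subsection{How Far MWDF Can Be Improved}
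We now compare policies by their worst client, as in~\cite{shk}. For $K=1$, the optimal value of $U$ is the subject of~\cite{shk,shk2}. We include it for general $K$ to show that minimizing $U$ costs no more in the windows than keeping $U$ finite.

\begin{theorem}\label{main}
Under the assumptions of Section~\ref{sec2}, the following hold for every $0<\alpha<1$.
\begin{enumerate}
\item Every policy has $U\ge\lambda$ and $V\ge\lambda$ a.s., and some policy has $V=\lambda$ a.s.
\item Let $\frac12\le\beta\le1-\frac\alpha2$. Every policy has $V\ge\max(\lambda,\sqrt\theta\,\rho)$ a.s.\ on the event that the debts have exponent at most $\beta$. Some policy with exponent at most $\beta$ attains this bound.
\item Every policy has $V\ge\max(\lambda,\rho/\sqrt2)$ a.s.\ on $\{U<\infty\}$. Some policy has both $U=\lambda$ and $V=\max(\lambda,\rho/\sqrt2)$ a.s.
\item We have $\lambda\le\rho\le N\lambda$, and $\lambda=\rho$ if and only if $\rho=\rho_1/|B_1|$. So MWDF minimizes $V$ exactly in that case, which includes $K=1$.
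\end{enumerate}
\end{theorem}
\begin{proof}
On $\{U<\infty\}$, (\ref{crude}) and~(\ref{twosided}) give $A(t)=o(t)$. So $\langle M_{S_k}\rangle(t)\sim\sigma_k^2t$ by Lemma~\ref{cov}. The martingale LIL and $x_{S_k}\ge M_{S_k}$ give $|S_k|U\ge\sigma_k$. Hence $U\ge\lambda$.

The lower bounds on $V$ follow from Theorem~\ref{lower}, since $V_S\le|S|V$. They are attained by Theorem~\ref{upper} with $v_j=\max(\lambda,\sqrt\theta\,\rho)$ for all $j$. The first claim uses $\beta=1-\alpha/2$, and the third uses $\beta=1/2$.

Finally, $\sigma_k\le\rho_1+\cdots+\rho_k\le\rho|S_k|$. The first inequality is strict for $k\ge2$, because $C$ is positive definite. This gives $\lambda\le\rho$ and the case of equality. Since $C$ has nonnegative entries, $\rho_k\le\sigma_k\le N\lambda$. The statement about MWDF follows from Theorem~\ref{mwdf}.
\end{proof}

\emph{Example.} Let $\tau=N\ge2$ and $p_j=p$ for all $j$. Let $q$ be the throughput vector obtained by serving clients $1,\ldots,N-1$ in uniformly random order, and client $N$ last. The sets $S_1=[N-1]$ and $S_2=[N]$ are tight. By symmetry and Lemma~\ref{chain}, no other nonempty set is.

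The number $X$ of deliveries in a frame is binomial with parameters $N$ and $p$. This rule has zero drift, so its covariance is $C$, and
\begin{align*}
p^2\sigma_1^2=\mathrm{Var}\min(X,N-1),\qquad p^2\sigma_2^2=Np(1-p),\qquad p^2\rho_2^2=p^N(1-p^N).
\end{align*}
As $p\uparrow1$, the first quantity is $O((1-p)^2)$ and the other two are asymptotic to $N(1-p)$. Hence $\rho/\lambda\to N$. For $p$ close to $1$, a policy that minimizes $U$ therefore improves on the window cost of MWDF by exactly $\sqrt2$. Requiring $U<\infty$ multiplies the least window cost by a factor that tends to $N/\sqrt2$. By Theorem~\ref{main}, neither factor can be exceeded.

The effect is already visible for $N=\tau=2$, $p=0.9$ and $q=(0.99,0.81)$. Here
\begin{align*}
p\lambda\approx0.212,\qquad p\rho/\sqrt2\approx0.277,\qquad p\rho\approx0.392.
\end{align*}
Take $\alpha=1/2$ and $\beta=0.6$, so that $\theta=0.3$ and $\lambda<\sqrt\theta\,\rho_2$. By Theorem~\ref{lower}, every policy with $V=\lambda$ a.s.\ has $x_1(t)\ge t^{0.6}$ for all large $t$, almost surely.

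\section{Conclusions and Further Work}\label{sec7}
For a fully loaded access point with independent transmission outcomes, we have found the exact trade-off between the growth exponent of the debts and their increments over windows of $t^\alpha$ frames. With one tight constraint there is no conflict, and MWDF minimizes the window cost. With nested tight constraints, MWDF may be improvable, but any gain beyond a factor $\sqrt2$ makes some debt grow like a power of $t$ larger than $1/2$.

Our policy uses the channel reliabilities and is tuned to one exponent $\alpha$. We have not determined the best guarantee that holds uniformly over all window lengths. Windows of logarithmic length, where the Gaussian estimates no longer apply, and channels with memory are also left open.

\end{document}
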